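\documentclass[11pt]{article}
\usepackage[left=1.1in, right=1.1in, top=1in, bottom=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tot}[1]{\langle #1\rangle}

\title{Learning in Strategic Queuing Networks:\\ Nearly Full Capacity with Polylogarithmic Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish queues that learn where to send their packets need more service capacity than a central scheduler does. Abel et al.\ (2025) and Palma Foster and Tardos (2026) bounded this loss for servers with one-packet buffers, when every queue can reach every server. We study arbitrary topologies. Each queue has its own list of routes, a route is a set of servers, and a packet enters only if all servers on its route admit it at once. The only reward is admission, and we assume only that each queue has low regret in every long period.

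We show that small buffers remove almost all of the loss. Let $N$ bound the number of servers divided by $\min_i\lambda_i(1-\lambda_i)$, where the $\lambda_i$ are the arrival rates. For every $\varepsilon$ and $N$ we give a rule under which a server refuses packets with a probability depending only on its own occupancy. It keeps the queues stable up to a $1-\varepsilon$ fraction of the traffic that a central scheduler with unlimited buffers could carry. For fixed $\varepsilon$ it uses $\widetilde O(\log^2 N)$ slots, and $\widetilde O(\log N)$ slots when routes have bounded length.

For single-server routes and arrival rates below $1/2$, we also determine the effect of smaller buffers. Among monotone occupancy-based rules common to all servers, the best worst-case capacity factor with $B$ slots is $N^{\Theta(1/B)}$, for $B$ up to a small constant times $\log N$. A constant factor thus requires logarithmic buffers. If servers refuse packets only when full, and queues can see occupancies, it requires polynomial buffers.
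\end{abstract}

\section{Introduction}\label{sec:intro}

A router can choose among its options by running a bandit algorithm that is rewarded whenever a packet is accepted. Refused packets stay with the router and compete again later, so the routers play a game whose rounds are linked by their backlogs. \citet{GT} asked how much extra capacity keeps these backlogs bounded. For servers without buffers they showed that a factor of $2$ suffices, if servers favor older packets. \citet{Abel} gave each server a one-packet buffer and dispensed with timestamps. They proved that a factor of $3$ suffices for arrival rates below $1/2$. \citet{PT} then found the exact factor, $1/(1-\lambda_{\max})$.

Both results on buffers assume that every queue can use every server. Then any idle server is an opportunity for a long queue, and the regret bound of that queue shows that it drains. In a general network the idle capacity may be out of its reach. The long queue then depends on other queues moving out of its way, although those queues already get all their packets through. \citet{Abel} leave general topologies and general buffer sizes as an open challenge. We show that the two questions are tied together: on general topologies one-packet buffers lose a polynomial factor, while polylogarithmic buffers, properly managed, lose almost nothing.

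In our model each queue has an arbitrary list of routes. A route is a set of at most $d$ servers, all of which must admit a packet at the time it is sent. The \emph{load} $\rho$ is the largest server utilization under the best fractional routing, so $\rho\le1$ is necessary for stability even with central control and unlimited buffers. For $m$ servers and arrival rates $\lambda_i$, let $N\ge m/\min_i\lambda_i(1-\lambda_i)$.

Our main result, Theorem~\ref{thm:main}, is that $\rho\le1-\varepsilon$ suffices for stability under arbitrary no-regret learning. For fixed $\varepsilon$, the buffers have size
\[
O\big(\log N\cdot(\log\log N)^2\cdot\log(d\log N)\big).
\]
Each server admits a packet with a probability determined by its current occupancy, using a rule that depends only on $\varepsilon$, $N$ and $d$. There are no timestamps, sender identities or payments, and the queues keep their one-bit reward.

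Theorems~\ref{thm:tradeoff} and~\ref{thm:lower} show that this buffer size is close to the best possible for such rules. With single-server routes and arrival rates below $1/2$, the best capacity factor that $B$ slots can guarantee is $N^{\Theta(1/B)}$, for $B$ up to a small constant times $\log N$. So for fixed $\varepsilon$ and $d$, the main result is optimal up to a factor $O((\log\log N)^3)$. Refusing packets early is essential. If servers refuse only when full and queues can see occupancies, any constant factor needs $N^{\Omega(1)}$ slots.

The proof treats an admission probability $e^{-p}$ as a price $p$. Prices add along routes, and a potential function on the buffers would show that they stay low if the learners minimized price per packet. But the learners maximize admissions per attempt. Moreover, their regret counts only steps in which they hold a packet, and these steps depend on their own past choices and are correlated with congestion. We overcome both problems by coupling each queue to a continuum of stationary \emph{shadow queues}, one for each constant admission probability. Integrating over the shadows turns the regret bound into a bound on prices paid. The error term involves the departures of the shadows, which are independent coin flips whatever the learners do.

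\paragraph{Related Work.}
The closest works are \citet{Abel} and \citet{PT}, discussed above. General topologies were studied by \citet{FHL} in the model of \citet{GT}. They obtain a factor of $2$ on bipartite graphs using priority for older packets. They obtain the same factor on acyclic networks, with unbounded queues at the nodes and with rewards and priorities that depend on queue lengths. \citet{SBP} and \citet{FLW} reach the full capacity of bufferless bipartite systems by prescribing cooperative algorithms to the queues. We leave the queues' algorithms and rewards unchanged, and design only the admission rule.

The ingredients of the rule are classical. Refusing packets before a buffer fills is the idea of random early detection \citep{FJ}. Encoding additive prices in exponential probabilities comes from random exponential marking \citep{REM}, and prices exponential in the occupancy appear in online routing \citep{AAP}. Dropping rules have also been designed for equilibria of users who choose sending rates at a single server \citep{DGH,GLK}. \citet{BEL} analyze no-regret routing when the demand is the same in every round.

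Our analysis uses the discrete-time version of Burke's theorem \citep{HB} and the contraction inequality for Rademacher sums \citep{LT,MZ}. Comparing a process with a whole family of stationary copies is a technique from hydrodynamic limits of particle systems \citep{Rez}.

\section{Model}\label{sec:model}

There are $n$ queues with arrival rates $\lambda_i\in(0,1)$ and $m$ servers with service rates $\mu_j\in(0,1]$. Queue $i$ has a nonempty family $\mathcal R_i$ of \emph{routes}, each a nonempty set of at most $d$ servers. Every server has $B$ buffer slots, and its \emph{occupancy} $b_j$ is the number in use. An \emph{admission rule} is a nonincreasing function $\alpha:\{0,\dots,B\}\to[0,1]$ with $\alpha(B)=0$, common to all servers. The system starts empty, and each step runs as follows.

\begin{enumerate}
\item The queues take turns in a fresh uniformly random order. On its turn, queue $i$ receives a new packet with probability $\lambda_i$. If it now holds a packet, it sends one on a route $R\in\mathcal R_i$ of its choice.
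\item Within the same turn, each $j\in R$ agrees independently with probability $\alpha(b_j)$. If all agree, the packet is \emph{admitted}: it leaves the queue, takes one slot at each server of $R$, and earns the queue a reward of $1$. Otherwise it stays in the queue, takes no slot, and earns $0$.
\item After all turns, each server $j$ tosses a \emph{service coin} that succeeds with probability $\mu_j$. On success it frees one slot, if any is in use.
\end{enumerate}

The model of \citet{Abel} is the case $B=1$, $\alpha(0)=1$, in which every single server is a route of every queue and choices do not depend on other turns of the same step. Our upper bounds allow a queue's choice to depend on everything that has happened before it. We call the rule with $\alpha(b)=1$ for all $b<B$ \emph{drop-tail}.

\begin{definition}
The system is \emph{stable} if the expected total number of packets in the queues is bounded uniformly over time.
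\end{definition}

\begin{definition}
A \emph{fractional routing} assigns each queue $i$ a distribution $(x_{iR})$ on $\mathcal R_i$. Put $x_{ij}=\sum_{R\ni j}x_{iR}$. The \emph{load} $\rho$ is the minimum, over fractional routings, of $\max_j\sum_i\lambda_ix_{ij}/\mu_j$. The \emph{size} of the system is $m/\min_i\lambda_i(1-\lambda_i)$.
\end{definition}

The long-run route frequencies of any stable schedule show that $\rho\le1$, whatever the buffer size. We call $1/\rho$ the \emph{capacity factor}. In the model of \citet{Abel} it equals $\sum_j\mu_j/\sum_i\lambda_i$. If the size is at most $N$ and $\rho\le1$, then $\sum_i\lambda_i\le m$, so $n,m\le N$.

As in loss networks \citep{Kelly}, a packet loads all servers of its route at once. This also covers hop-by-hop forwarding in layered networks with $\mu_j=1$, where the $k$th server of each route lies in layer $k$. Run the model on counters, freeing slots in order of admission, and let a layer-$k$ server transmit a packet $(k-1)B$ steps after its slot is freed. Slots are freed fewer than $B$ steps after admission, so each packet crosses its servers in order and stays fewer than $2B$ steps at each. Hence $2B$ physical slots suffice.

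\section{Analysis}\label{sec:analysis}

Divide time into consecutive periods of length $T$. At the turn of queue $i$ in step $t$, let $A_{it}$, $Y_{it}$ and $D_{it}$ indicate that a packet arrives, is sent, and is admitted, respectively. Note that $Y_{it}\ge A_{it}$. Let $a_{it}(R)=\prod_{j\in R}\alpha(b_j)$, using the occupancies at the start of the turn. Let $a_{it}$ be its value on the chosen route, with $a_{it}=0$ if nothing is sent.

We always consider one period, number its steps $1,\dots,T$, and condition on the history before it. We write
\[
\tot{X}=\E\sum_{t=1}^TX_t .
\]

\begin{condition}\label{con:regret}
In every period and after every history, $\tot{Y_i(a_i(R)-a_i)}\le\delta T$ for all $i$ and all $R\in\mathcal R_i$.
\end{condition}

The queues have \emph{no regret} if, for every $\delta>0$, Condition~\ref{con:regret} holds for all large $T$. Since regret in a period is at most $T$, this follows from the high-probability property used by \citet{Abel} and \citet{PT}. Our upper bounds need the condition only for one small $\delta$ and one large $T$. They therefore also apply to EXP3.P \citep{Auer} restarted after each sufficiently long period. All logarithms are natural.

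\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$, $N\ge4$ and $d\ge1$ there is an admission rule with
\[
B=O\Big(\varepsilon^{-5}\,\log\frac N\varepsilon\,\cdot\log^2\frac{\log N}{\varepsilon}\,\cdot\log\frac{d\log N}{\varepsilon}\Big)
\]
slots such that every system of size at most $N$, with routes of at most $d$ servers and load $\rho\le1-\varepsilon$, is stable whenever the queues have no regret.
\end{theorem}

We use two known tools. The first is the bounded-increment case of a theorem of \citet{PR}. The second is the contraction inequality, in the form given by \citet{MZ}.

\begin{theorem}\label{thm:PR}
Let $X_0=0,X_1,\dots$ be a nonnegative adapted sequence with uniformly bounded increments. Suppose there are constants $c_1,c_2>0$ such that $\E[X_{k+1}-X_k\mid\mathcal F_k]\le-c_1$ whenever $X_k\ge c_2$. Then $\sup_k\E X_k<\infty$.
\end{theorem}

\begin{theorem}\label{thm:contraction}
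Let $v_0,\dots,v_k$ be bounded real functions on a set $\mathcal Z$, let $\varphi:\mathbb R\to\mathbb R$ be $K$-Lipschitz, and let $\xi_1,\dots,\xi_k$ be independent uniform signs. Then
\[
\E\sup_{z\in\mathcal Z}\Big[v_0(z)+\sum_{u=1}^k\xi_u\varphi(v_u(z))\Big]\le\E\sup_{z\in\mathcal Z}\Big[v_0(z)+K\sum_{u=1}^k\xi_uv_u(z)\Big].
\]
\end{theorem}

Let $Q_{it}$ be the length of queue $i$ after step $t$, and let $\Delta_i=\E[Q_{iT}-Q_{i0}]$. Terms written $O(1)$ or $o(T)$ may depend on the system and the rule, but not on the history. Our potential function is linear in the queue lengths.

\begin{lemma}\label{lm:criterion}
Suppose the size is at most $N$, and there are $T$, $\gamma>0$ and weights $w_i>0$ such that, in every period and after every history,
\[
\sum_iw_i\Delta_i\le-\gamma\sum_i\lambda_i\tot{Y_i-\lambda_i}+0.9\,\gamma T/N .
\]
Then the system is stable.
\end{lemma}

\begin{proof}
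Let $\Phi=\sum_iw_iQ_i$. Each $\tot{Y_i-\lambda_i}$ is nonnegative, as $Y_i\ge A_i$. If $\Phi\ge T\sum_iw_i$ at the start of a period, some queue $i$ holds at least $T$ packets and sends in every step. For this queue, $\lambda_i\tot{Y_i-\lambda_i}=\lambda_i(1-\lambda_i)T\ge T/N$. So $\Phi$ falls by at least $0.1\gamma T/N$ in expectation. Within a period $\Phi$ changes by at most $T\sum_iw_i$, and Theorem~\ref{thm:PR} gives stability.
\end{proof}

\subsection{Prices}

Our rules come from a nondecreasing \emph{price} $p:\{0,\dots,B\}\to(0,\infty)$, by setting $\alpha(b)=e^{-p(b)}$ for $b<B$. Put $p(-1)=0$, and fix a fractional routing $x$ that attains $\rho$. Using the occupancies at the start of the turn of queue $i$, define
\[
\ell_{it}=\sum_{j\in\text{chosen route}}p(b_j),\qquad y_{it}=\sum_jx_{ij}\,p(b_j),\qquad a^*_{it}=\sum_Rx_{iR}\,a_{it}(R),
\]
with $\ell_{it}=0$ if nothing is sent. Condition~\ref{con:regret} gives $\tot{Y_i(a_i^*-a_i)}\le\delta T$.

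Let $\hat b_{jt}$ be the occupancy of $j$ after all turns of step $t$, which is its maximum during that step. Put $P_{jt}=p(\hat b_{jt})$ and
\[
M=\sum_j\mu_j\tot{P_j},\qquad M'=\sum_j\mu_j\tot{p(\hat b_j-1)} .
\]
The next lemma says that admitted packets pay about $M$ in total, while the routing $x$ would pay at most $\rho M$.

\begin{lemma}\label{lm:server}
We have $\sum_i\lambda_i\tot{y_i}\le\rho M$ and $\sum_i\tot{D_i\ell_i}\ge M'-O(1)$. If $p(b)\le\omega\,p(b-1)$ for $1\le b\le B$, then $M\le\omega M'+m\,p(0)T$.
\end{lemma}

\begin{proof}
The first and last claims follow from the definitions. For the second, consider the bounded quantity $\sum_j\sum_{b=0}^{b_j-1}p(b)$. A turn raises it by $D_{it}\ell_{it}$, and a successful service coin at $j$ lowers it by $p(\hat b_{jt}-1)$.
\end{proof}

We next record two consequences of low regret. When only one queue is involved, we omit the index $i$.

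\begin{lemma}\label{lm:basic}
Let $u_t\in[0,1]$ satisfy $1-u_t\le y_t$ and $\tot{Y(u-a)}\le\kappa T$. Then
\begin{align}
\Delta+\tot{(Y-A)u}&\le\lambda\tot y+\kappa T,\label{eq:retry}\\
\Delta+\tot{Y-\lambda}&\le\tot y+\kappa T.\label{eq:busy}
\end{align}
\end{lemma}

\begin{proof}
We have $\Delta=\tot{A-Ya}\le\tot{A-Yu}+\kappa T$. The quantity $A-Yu$ is at most $Ay-(Y-A)u$, and also at most $A-Y+y$. Since $y_t$ is determined before $A_t$ is drawn, $\tot{Ay}=\lambda\tot y$.
\end{proof}

\subsection{Shadow Queues}

After each turn, draw $U_{it}$ uniformly from $[0,a_{it}]$ if a packet was admitted, and from $(a_{it},1]$ otherwise. Then $D_{it}=Y_{it}\one[U_{it}\le a_{it}]$, and $U_{it}$ is uniform on $[0,1]$ given everything that precedes the admission decision. In particular, all the variables $A_{it}$ and $U_{it}$ are mutually independent.

For $c\in(\lambda,1]$, the \emph{$c$-shadow} of a queue has the same arrivals, but its admission probability is always $c$:
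\[
Y^c_t=\one[Q^c_{t-1}+A_t\ge1],\qquad D^c_t=Y^c_t\,\one[U_t\le c],\qquad Q^c_t=Q^c_{t-1}+A_t-D^c_t .
\]
At the start of the period we draw $Q_0^c$ from the geometric law $\pi(q)=(1-\sigma)\sigma^q$, where $\sigma=\frac{\lambda(1-c)}{(1-\lambda)c}<1$. We do this for all $c$ at once, by applying quantile functions to one fresh uniform variable per queue. Shadows of different queues are therefore independent. The following fact is due to \citet{HB}; we include the short proof.

\begin{lemma}\label{lm:burke}
Each $Q^c_t$ has law $\pi$, and $D^c_1,\dots,D^c_T$ are independent Bernoulli variables with mean $\lambda$.
\end{lemma}

\begin{proof}
Suppose $Q^c_{t-1}$ has law $\pi$ and is independent of the earlier departures. For $q\ge1$, the probability that $Q^c_{t-1}+A_t=q$ is $(1-\lambda)\pi(q)+\lambda\pi(q-1)=\lambda\pi(q-1)/c$. It follows that for all $q\ge0$,
\[
\Pr[D_t^c=1,\ Q_t^c=q]=\lambda\pi(q),\qquad\Pr[D_t^c=0,\ Q_t^c=q]=(1-\lambda)\pi(q).
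\]
The same holds conditional on the earlier departures, which completes the induction.
\end{proof}

\begin{lemma}\label{lm:shadow}
Let $c\in(\lambda,1]$, and let $g_t\in[0,1]$ be determined at the start of the queue's turn. Then
\[
\Delta\le\tot{Y(c-a)^+-g\,(cY-D^c)}+\E\min(T,Q_0^c).
\]
\end{lemma}

\begin{proof}
Let $G_t=(Q_t-Q_t^c)^+$. Arrivals do not change it. Condition on everything before the admission decision in step $t$. If $Y_t=0$, then $G$ stays zero. If $Y_t=Y^c_t=1$, then $G$ can rise only when $a_t<U_t\le c$, so its expected change is at most $(c-a_t)^+$. If $Y_t=1$ and $Y_t^c=0$, its expected change is $-a_t\le(c-a_t)^+-c$. In all cases the expected change is at most
\[
Y_t(c-a_t)^+-c\,(Y_t-Y_t^c)^+\le Y_t(c-a_t)^+-g_t\,c\,(Y_t-Y_t^c).
\]
Sum over $t$ and use $\tot{gcY^c}=\tot{gD^c}$.

It remains to compare $\E[G_T-G_0]$ with $\Delta$. We have $Q=G+\min(Q,Q^c)$ and $Q_T\le Q_0+T$. Also $Q_0$ is fixed by the history, and $Q^c_T$ has the law of $Q^c_0$. Hence
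\[
\E\min(Q_T,Q_T^c)\le\E\min(Q_0+T,Q_0^c)\le\E\min(Q_0,Q_0^c)+\E\min(T,Q_0^c).\qedhere
\]
\end{proof}

We now integrate over the shadows. Let $S_i=\log(1/\lambda_i)$, and write $D^{(s)}$ for $D^c$ with $c=e^{-s}$. For a parameter $\gamma$, define
\[
\Gamma_i=\int_0^{S_i}\tot{(D_i^{(s)}-\lambda_i)\,\one[y_i>s+\gamma]}\,ds .
\]
This measures the correlation between prices and shadow departures. The next lemma is the central step. Apart from $\Gamma_i$ and the change in its backlog, a no-regret queue pays little more than it would by routing each packet according to $x$ on arrival.

\begin{lemma}\label{lm:price}
Assume Condition~\ref{con:regret}. Let $0<\gamma\le1/10$ and $w=S+2\gamma+\gamma\lambda$. Then
\[
w\Delta+\tot{D\ell}\le(1+3\gamma)\lambda\tot y+\Gamma-\gamma\lambda\tot{Y-\lambda}+2\big(\delta+e^{-p(B)}\big)T+o(T).
\]
\end{lemma}

\begin{proof}
Put $y'=(y-\gamma)^+$. For $0\le s<S$, apply Lemma~\ref{lm:shadow} with $c=e^{-s}$ and $g=\one[s<y']$. For $s\ge S$ we have $e^{-s}\le\lambda$, and so
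\[
0\le\tot{Y(e^{-s}-a)^+-\one[s<y'](e^{-s}Y-\lambda)} .
\]
Integrate these inequalities over $s\in[0,\infty)$. By dominated convergence, the terms $\E\min(T,Q_0^c)$ integrate to $o(T)$. Also
\[
\int_0^\infty(e^{-s}-a)^+ds=1-a-a\log(1/a),\qquad\int_0^{y'}e^{-s}ds=1-e^{-y'} .
\]
Since $a$ is either $0$ or $e^{-\ell}$, we have $\tot{Ya\log(1/a)}=\tot{D\ell}$. We obtain
\begin{equation}\label{eq:integrated}
S\Delta+\tot{D\ell}\le\tot{Y(e^{-y'}-a)}+\lambda\tot{y'}+\Gamma+o(T).
\end{equation}

Let $u=e^{-y}$ and $\kappa=\delta+e^{-p(B)}$. Every route satisfies $a(R)\ge\exp(-\sum_{j\in R}p(b_j))-e^{-p(B)}$, including routes that contain a full server. By Jensen's inequality, $a^*\ge u-e^{-p(B)}$. Hence $\tot{Y(u-a)}\le\kappa T$, and Lemma~\ref{lm:basic} applies. Since $0\le y-y'\le\gamma$ and $e^\gamma-1\le2\gamma$,
\[
Y(e^{-y'}-u)\le A(y-y')+2\gamma(Y-A)u .
\]
So the right side of \eqref{eq:integrated} is at most $\lambda\tot y+2\gamma\tot{(Y-A)u}+\kappa T+\Gamma+o(T)$. Adding $2\gamma$ times \eqref{eq:retry} and $\gamma\lambda$ times \eqref{eq:busy} proves the lemma.
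\end{proof}

\subsection{The Admission Rule}

The learners can raise a price quickly, and could do so just when many shadow packets depart. But a price falls only through service. We choose $p$ so that a high price persists long enough for the shadow departures to average out. Set
\[
\gamma=\frac\varepsilon{11},\qquad\zeta=\frac{\gamma}{10N^2},\qquad\Lambda=\log\frac1\zeta,\qquad\tau=\frac{\gamma^2}d,\qquad\eta=\frac{\gamma^2}{\log(1+\gamma^{-1}\log N)},
\]
\[
L=\Big\lceil\frac{16}{\eta^2}\log\frac{16\Lambda}{\eta^2\zeta}\Big\rceil,\qquad B_1=\lceil\Lambda/\gamma\rceil,\qquad
p(b)=\begin{cases}\tau e^{-\gamma}\,e^{\gamma(b-B_1)},&b\le B_1,\\ \tau e^{-\gamma}\,e^{\gamma(b-B_1)/(6L)},&b\ge B_1.\end{cases}
\]
Let $B$ be the least $b$ with $p(b)\ge\Lambda$. Then $B=O\big(B_1+\gamma^{-1}L\log(\Lambda/\tau)\big)$, which gives the bound in Theorem~\ref{thm:main}. Moreover,
\begin{equation}\label{eq:params}
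p(0)\le\zeta,\qquad e^{-p(B)}\le\zeta,\qquad p(B)\le2\Lambda,\qquad p(b)\le e^\gamma p(b-1)\quad(b\ge1).
\end{equation}

For each server $j$, cut the period into \emph{blocks} of $h_j=\lceil L/\mu_j\rceil$ steps, the last possibly shorter. Put $H_j=\mu_jh_j\in[L,L+1]$, and let $k(j,t)$ be the block of $j$ that contains $t$. There are at most $mT$ blocks in all. Define
\[
z^*_{jk}=\Big(\max_{t\text{ in block }k}P_{jt}-\tau\Big)^+,\qquad Z_{jt}=\min(P_{jt},\tau)+z^*_{j,k(j,t)}\ \ge P_{jt},\qquad\widehat M=\sum_j\mu_j\tot{Z_j}.
\]

\begin{lemma}\label{lm:blocks}
$\widehat M\le(1+2\gamma)M+\zeta mT+O(1)$.
\end{lemma}

\begin{proof}
Consider complete blocks $k$ and $k+1$ of server $j$. The probability that more than $6L$ of its service coins succeed in these blocks is at most $\exp(-6L+2(e-1)H_j)\le e^{-L}$.

Suppose at most $6L$ succeed and $z^*_{jk}>0$. The largest occupancy $b$ in block $k$ has $p(b)>\tau$, so $b>B_1+6L$. Throughout block $k+1$ the occupancy is at least $b-6L$, so $p(b)\le e^\gamma P_{jt}$ there. Thus
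\[
z^*_{jk}\le(P_{jt}-\tau)^++2\gamma P_{jt}\qquad\text{for all $t$ in block }k+1.
\]
This inequality is trivial if $z^*_{jk}=0$. Sum it over steps and blocks, add the terms $\min(P_{jt},\tau)$, and weight by $\mu_j$. The exceptional events contribute at most $p(B)e^{-L}mT\le\zeta mT$ in expectation. The last two blocks of each server contribute $O(1)$.
\end{proof}

\begin{lemma}\label{lm:correlation}
If the size is at most $N$ and $\rho\le1$, then for any behavior of the queues,
\[
\sum_i\big(\lambda_i\tot{y_i}+\Gamma_i\big)\le(\rho+7\gamma)M+3\zeta mT+O(1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the set of all arrays $z=(z_{jk})$ with entries in $[0,p(B)]$, so that $z^*\in\mathcal Z$. Put
\[
v_{it}(z)=\sum_jx_{ij}z_{j,k(j,t)},\qquad\Pi(z)=\sum_{j,k}H_jz_{jk},\qquad\hat y_{it}=\sum_jx_{ij}Z_{jt}.
\]
Since $\sum_jx_{ij}\le d$, we have $\max(y_{it},v_{it}(z^*))\le\hat y_{it}\le v_{it}(z^*)+\gamma^2$.

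We first smooth the indicator in $\Gamma_i$. Let $\varphi_s$ equal $0$ up to $(1-2\gamma)(s+\gamma)$, equal $1$ from $(1-\gamma)(s+\gamma)$ on, and be linear in between. Its Lipschitz constant is $K_s=1/(\gamma(s+\gamma))$, and $\int_0^{\log N}K_s\,ds=\gamma/\eta$. The inequalities above give
\[
\one[y_{it}>s+\gamma]\le\varphi_s(v_{it}(z^*))\le\one\Big[\frac{\hat y_{it}}{1-2\gamma}>s+\gamma\Big].
\]
The integral over $s$ of the difference between the outer terms is at most $\hat y_{it}/(1-2\gamma)-y_{it}$. Using $\sum_i\lambda_i\tot{\hat y_i}\le\rho\widehat M$ and $S_i\le\log N$, we get
\begin{equation}\label{eq:smooth}
\sum_i\big(\lambda_i\tot{y_i}+\Gamma_i\big)\le\frac{\rho\widehat M}{1-2\gamma}+\int_0^{\log N}\E F_s(z^*)\,ds,
\end{equation}
where
\[
F_s(z)=\sum_{i:S_i>s}\sum_{t=1}^T\big(D_{it}^{(s)}-\lambda_i\big)\varphi_s(v_{it}(z)).
\]

We remove the dependence on the learners by taking a supremum over $z$. Fix $s$. By Lemma~\ref{lm:burke}, the variables $D_{it}^{(s)}$ are independent with means $\lambda_i$. Replace each $\lambda_i$ in $F_s$ by an independent copy of $D_{it}^{(s)}$. By Jensen's inequality this can only increase the expected supremum below. The resulting differences are symmetric, so we may multiply them by independent uniform signs $\xi_{it}$. Splitting the supremum into two equally distributed halves gives
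\[
\E\sup_z\big[F_s(z)-\eta K_s\Pi(z)\big]\le2\,\E\sup_z\Big[\sum_{i,t}\xi_{it}D_{it}^{(s)}\varphi_s(v_{it}(z))-\tfrac12\eta K_s\Pi(z)\Big].
\]
Condition on the $D_{it}^{(s)}$ and apply Theorem~\ref{thm:contraction}. The expression in brackets becomes linear in $z$, so the right side is at most
\[
2K_s\,p(B)\sum_{j,k}\E\big(X_{jk}-\eta H_j/2\big)^+,\qquad X_{jk}=\sum_{t\text{ in block }k}\ \sum_{i:S_i>s}\xi_{it}D_{it}^{(s)}x_{ij}.
\]
For $0<\theta\le1$, each summand of $X_{jk}$ has moment generating function $1+\lambda_i(\cosh\theta x_{ij}-1)\le\exp(\theta^2\lambda_ix_{ij})$. Thus $\E e^{\theta X_{jk}}\le e^{\theta^2H_j}$. Taking $\theta=\eta/4$ and using $r^+\le e^{\theta r}/\theta$, we find
\[
\E(X_{jk}-\eta H_j/2)^+\le(4/\eta)\,e^{-\eta^2L/16}.
\]
Now integrate over $s$. Since $\E\Pi(z^*)\le\widehat M+O(1)$, the choice of $L$ gives
\[
\int_0^{\log N}\E F_s(z^*)\,ds\le\gamma\widehat M+\frac{8\gamma\,p(B)}{\eta^2}e^{-\eta^2L/16}\,mT+O(1)\le\gamma\widehat M+\zeta mT+O(1).
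\]
Substitute this into \eqref{eq:smooth} and apply Lemma~\ref{lm:blocks}. As $\gamma\le1/10$, the coefficient $\rho/(1-2\gamma)+\gamma$ is at most $2$, and its product with $1+2\gamma$ is at most $\rho+7\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=\zeta$ and sum Lemma~\ref{lm:price} over the queues. By Lemma~\ref{lm:server} and \eqref{eq:params},
\[
\sum_i\tot{D_i\ell_i}\ge(1-\gamma)M-\zeta mT-O(1),\qquad3\gamma\sum_i\lambda_i\tot{y_i}\le3\gamma M.
\]
Together with Lemma~\ref{lm:correlation}, this gives
\[
\sum_iw_i\Delta_i\le(\rho-1+11\gamma)M-\gamma\sum_i\lambda_i\tot{Y_i-\lambda_i}+4\zeta(m+n)T+o(T).
\]
The coefficient of $M$ is nonpositive, and $4\zeta(m+n)\le0.8\gamma/N$. For large $T$, Lemma~\ref{lm:criterion} applies.
\end{proof}

\section{The Impact of Buffer Size}\label{sec:size}

We now restrict attention to single-server routes, that is, to arbitrary bipartite graphs between queues and servers.

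\subsection{Trading Capacity for Buffers}

\begin{theorem}\label{thm:tradeoff}
For $100\le C\le N$ there is an admission rule with $B=O(\log N/\log C)$ slots such that every system of size at most $N$, with single-server routes, all $\lambda_i<1/2$ and load $\rho\le1/C$, is stable whenever the queues have no regret.
\end{theorem}

\begin{proof}
Let $\delta=\zeta=1/(10N^2)$. Choose the least integers $B_1$ and $L\ge2$ with $(16/C)^{B_1}\le\zeta$ and $(87/C)^{L/16}\le\zeta$. Both are $O(\log N/\log C)$. Put
\[
B=B_1+6L+1,\qquad p(b)=\min\big(1,(C/16)^{b-B_1}\big).
\]

One shadow per queue is enough here. Let $f_{it}=\sum_jx_{ij}\one[b_j=B]$ at the start of the turn. Lemma~\ref{lm:shadow} with $c=1/2$ and $g=f$ gives
\[
2\Delta\le\tot{Y(1-2a)^+-fY+2fD^{1/2}}+o(T).
\]
We have $(1-2a)^+\le(1-a)-a(1-a)$. Since $\ell\le1$, also $\tot{Ya(1-a)}\ge\tot{D\ell}/2$. At a server that is not full, $1-\alpha(b)\le\min(p(b),2\alpha(b))$. Hence $Y(1-a^*-f)\le Ay+2(Y-A)a^*$. Using Condition~\ref{con:regret}, we get
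\[
2\Delta+\tfrac12\tot{D\ell}\le\lambda\tot y+2\tot{(Y-A)a^*}+2\tot{fD^{1/2}}+\delta T+o(T).
\]
As $p(B)=1$, we have $1-a^*\le y$, so Lemma~\ref{lm:basic} applies with $u=a^*$ and $\kappa=\delta$. Adding twice \eqref{eq:retry} and $\lambda$ times \eqref{eq:busy} gives
\begin{equation}\label{eq:coarse}
(4+\lambda)\Delta+\tfrac12\tot{D\ell}\le4\lambda\tot y+2\tot{fD^{1/2}}-\lambda\tot{Y-\lambda}+4\delta T+o(T).
\end{equation}
Lemma~\ref{lm:server} with $\omega=C/16$ shows that $4\sum_i\lambda_i\tot{y_i}\le M'/4+\zeta mT$.

To bound the shadow term, form blocks of $h_j=\lceil L/\mu_j\rceil$ steps as before. Let $W$ count the blocks, over all servers, in which the server is full at some time. Starting at the first such time in a block, the next $2h_j$ service coins have at most $2L+2\le3L$ successes in expectation. With probability at least $1/2$ they have at most $6L$, and then $p(\hat b_{jt}-1)=1$ throughout the next block. Thus $M'\ge(L/2)\E W-O(1)$.

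Let $X_{jk}=\sum_{t\text{ in block }k}\sum_ix_{ij}D^{1/2}_{it}$. This is a sum of independent $[0,1]$-valued variables, with mean at most $2L/C$. For $\theta=\log(C/32)\ge1$ we get $\E e^{\theta X_{jk}}\le e^{L/16}$, and so $\E(X_{jk}-L/16)^+\le(32e/C)^{L/16}\le\zeta$. Therefore
\[
2\sum_i\tot{f_iD_i^{1/2}}\le\frac L8\,\E W+2\zeta mT\le\frac{M'}4+2\zeta mT+O(1).
\]
Sum \eqref{eq:coarse} over the queues. By Lemma~\ref{lm:server} the multiples of $M'$ cancel, leaving
\[
\sum_i(4+\lambda_i)\Delta_i\le-\sum_i\lambda_i\tot{Y_i-\lambda_i}+0.7\,T/N+o(T).
\]
Lemma~\ref{lm:criterion} with $\gamma=1$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

Like the lower bound of \citet{Abel}, the following examples use particular strategies that have no regret in the given system. They limit what the no-regret assumption can guarantee, and make no claim about a specific algorithm such as EXP3.

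\begin{theorem}[Lower Bound]\label{thm:lower}
Let $C\ge2$ and $B\ge1$ be integers. In each case below there is a system with single-server routes, all $\lambda_i\le1/4$ and load at most $1/C$, together with no-regret strategies under which some queue grows linearly in expectation.
\begin{enumerate}
\item[(a)] For any admission rule with $B$ slots, the size is at most $C^{O(B)}$, and the strategies use no feedback.
\item[(b)] For drop-tail with $B$ slots, the size is at most $(CB)^{O(1)}$, and the strategies observe occupancies.
\end{enumerate}
The strategies also have sublinear regret with high probability.
\end{theorem}

\begin{proof}
Put $\lambda=1/(2C)$. A \emph{victim} queue of rate $\lambda$ can use only server $0$, which has rate $1/2$. There are $n_1$ \emph{flooders}, each of which can use server $0$ and some private servers of its own. In every step a flooder selects a private server $J_t$. If it has a packet, it sends to server $0$ with a small probability $\beta<\lambda$, and to $J_t$ otherwise. Let $\alpha_t(j)$ be the admission probability of its private server $j$ in step $t$.

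We will choose $J_t$ and $\beta$ so that, in any window of $T$ steps and after any history,
\begin{equation}\label{eq:surplus}
\tot{Y\alpha(J)}\ge\tot{Y\alpha(j)}+2\beta T-O(1)\qquad\text{for every private server }j .
\end{equation}
The flooder thus beats every fixed private server, and spends the surplus on attempts at server $0$.

\emph{From \eqref{eq:surplus} to instability.} Let $n_0=\lceil2/(\lambda\beta^2)\rceil$ and $n_1=\lceil2n_0/\beta\rceil$. Write $a_{it}(0)$ for the admission probability of server $0$ at the turn of queue $i$. Flooders will have arrival rate at least $\lambda$, so each sends to server $0$ with conditional probability at least $\lambda\beta$ in every step. That server admits at most $T+B$ packets in the window. Hence $\sum_{\text{flooders }i'}\tot{a_{i'}(0)}\le(T+B)/(\lambda\beta)$.

Within a step, the admission probability does not increase along the order of turns. Any given queue is preceded by fewer than $n_0$ flooders with probability at most $n_0/n_1$. So every queue $i$ satisfies
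\[
\tot{a_i(0)}\le\frac{n_0}{n_1}T+\frac{T+B}{n_0\lambda\beta}\le\beta T+O(1).
\]
Since $\beta<\lambda$, the victim grows linearly. It has only one route, and so no regret.

A flooder's expected reward is at least $\tot{Y\alpha(J)}-\beta T$. By \eqref{eq:surplus} this is at least $\tot{Y\alpha(j)}+\beta T-O(1)$ for each private $j$, and in particular at least $\beta T-O(1)$. Its expected regret against every server, including server $0$, is therefore at most $O(1)$ in any window. Cutting a period into windows of about $\sqrt T$ steps and applying Azuma's inequality gives the high-probability claim.

\emph{Part (a).} If $\alpha(0)<\lambda$, the victim is unstable on its own. Otherwise $\alpha$ must fall below $\lambda/2$ within $B$ levels, so some $b^\circ<B$ has
\[
\alpha(b^\circ)\ge\lambda/2,\qquad\alpha(b^\circ)-\alpha(b^\circ+1)\ge\lambda/(2B).
\]
Give each flooder rate $\lambda$ and two private servers $1,2$ of rate $1/2$. The load is at most $1/C$. If $t$ is even and a packet arrives in step $t$, let $J_t=3-J_{t-1}$. Otherwise choose $J_t$ uniformly at random.

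Let $e_t=Y_t\big(\alpha_t(J_t)-\frac12\alpha_t(1)-\frac12\alpha_t(2)\big)$. Uniform choices contribute zero to $\E e_t$. For even $t$, conditional on $A_{t-1}$ and the history before step $t-1$,
\[
\E e_t=\frac\lambda4\sum_{j=1}^2\Big(\E[\alpha_t(j)\mid J_{t-1}\ne j]-\E[\alpha_t(j)\mid J_{t-1}=j]\Big).
\]
Both terms are nonnegative, because sending to $j$ can only raise its occupancy. Suppose server $1$ starts step $t-1$ at occupancy $b^\circ$ and $A_{t-1}=1$. Given $J_{t-1}=1$, with probability at least $\frac12\cdot\frac\lambda2\cdot\frac12$ the packet is sent there and admitted, and the service coin fails. The term $j=1$ is then at least $\lambda^2/(16B)$. So given this occupancy, $\E e_t\ge\lambda^4/(64B)$.

Next we bound the probability of reaching occupancy $b^\circ$. Group each odd step with the following even step. A pair is \emph{draining} if $J=2$ in both steps and both service coins of server $1$ succeed. It is \emph{loading} if server $1$ admits a packet in the first step, $J=2$ in the second, and both its coins fail. A pair is draining with conditional probability at least $\lambda^2/64$. The same bound holds for loading while the occupancy is at most $b^\circ$. From any state, $2B-b^\circ$ draining pairs followed by $b^\circ$ loading pairs lead to occupancy $b^\circ$. Hence all but $O(1)$ even steps of a window satisfy
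\[
\E e_t\ge4\beta,\qquad\text{where }\beta=\frac14\Big(\frac{\lambda^2}{64}\Big)^{2B}\frac{\lambda^4}{64B}.
\]
This gives $\tot e\ge2\beta T-O(1)$.

From any state, $2B$ consecutive steps empty both private servers with probability at least $(\beta/4)^{2B}$. So the expected wait for an odd step that starts with both empty is $O(1)$. From that step on, the law of the system is invariant under exchanging the two servers. Thus $|\tot{Y\alpha(1)}-\tot{Y\alpha(2)}|=O(1)$, and \eqref{eq:surplus} follows. Since $1/\beta=C^{O(B)}$, the size is $C^{O(B)}$.

\emph{Part (b).} Let $\beta=1/(12000\,CB)$. Give each flooder rate $1/4$ and $2C$ private servers of rate $1/8$, so the load is again at most $1/C$. In each epoch of $32B+2$ steps, the flooder picks a uniformly random private \emph{target}. It sets $J_t$ to the target unless the target is full. In that case it selects a private server that is not full, if there is one. Thus $\alpha_t(J_t)\ge\alpha_t(j)$ for every private $j$.

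While the target is not full, its occupancy has drift at least $\frac14\cdot\frac34-\frac18=\frac1{16}$. By optional stopping and Markov's inequality, with probability at least $1/2$ it is full at the start of one of the first $32B+1$ steps. With further probability $\frac78\cdot\frac18\cdot\frac14$, its service coin fails in that step, the coin of another fixed private server succeeds, and a packet arrives in the next step. In that next step $\alpha(J)$ exceeds the admission probability of the target by $1$.

Each private server is the target with probability $1/(2C)$. So the expected gain over it is at least $7/(1024\,C)\ge2\beta(32B+2)$ per epoch. This proves \eqref{eq:surplus}, and the size is $(CB)^{O(1)}$.
\end{proof}

To combine the two theorems, let $1\le B\le c\log N$ for a small absolute constant $c>0$. Theorem~\ref{thm:lower}(a) shows that every rule with $B$ slots needs a capacity factor of $N^{\Omega(1/B)}$. Theorem~\ref{thm:tradeoff} shows that some rule guarantees a factor of $N^{O(1/B)}$. Its restriction $C\le N$ loses nothing, since every system of size at most $N$ has load at least $1/N$. The best factor for single-server routes and arrival rates below $1/2$ is therefore $N^{\Theta(1/B)}$.

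\section{Conclusion}

\citet{Abel} suggested that buffers help learners by smoothing their payoffs over time. Our results quantify how much smoothing a general network needs. When one packet can change a server's admission probability noticeably, a learner can profit from timing and spend the profit on crowding out others. When the change is spread over polylogarithmically many slots, refusals act as prices, and no-regret learners use all but an $\varepsilon$ fraction of the capacity.

Two questions remain. One is whether $O(\log N)$ slots suffice for each fixed $\varepsilon$ and routes of any length, and with what dependence on $\varepsilon$. The other is whether a similar guarantee holds when admission is decided hop by hop, so that a packet refused downstream has already used capacity upstream.

\begin{thebibliography}{99}

\bibitem[Abel et~al.(2025)]{Abel}
A.~Abel, Y.~Kolumbus, J.~Mart\'in Duque, C.~Palma Foster, and \'E.~Tardos.
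Learning in strategic queuing systems with small buffers. arXiv:2502.08898, 2025.

\bibitem[Athuraliya et~al.(2001)]{REM}
S.~Athuraliya, S.~H. Low, V.~H. Li, and Q.~Yin.
REM: Active queue management. \emph{IEEE Network}, 15(3):48--53, 2001.

\bibitem[Auer et~al.(2002)]{Auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1):48--77, 2002.

\bibitem[Awerbuch et~al.(1993)]{AAP}
B.~Awerbuch, Y.~Azar, and S.~Plotkin.
Throughput-competitive on-line routing. In \emph{FOCS}, 1993.

\bibitem[Blum et~al.(2006)]{BEL}
A.~Blum, E.~Even-Dar, and K.~Ligett.
Routing without regret. In \emph{PODC}, 2006.

\bibitem[Dutta et~al.(2003)]{DGH}
D.~Dutta, A.~Goel, and J.~Heidemann.
Oblivious AQM and Nash equilibria. In \emph{INFOCOM}, 2003.

\bibitem[Floyd and Jacobson(1993)]{FJ}
S.~Floyd and V.~Jacobson.
Random early detection gateways for congestion avoidance. \emph{IEEE/ACM Trans. Netw.}, 1(4):397--413, 1993.

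\bibitem[Freund et~al.(2022)]{FLW}
D.~Freund, T.~Lykouris, and W.~Weng.
Efficient decentralized multi-agent learning in asymmetric queuing systems. In \emph{COLT}, 2022.

\bibitem[Fu et~al.(2022)]{FHL}
H.~Fu, Q.~Hu, and J.~Lin.
Stability of decentralized queueing networks beyond complete bipartite cases. In \emph{WINE}, 2022.

\bibitem[Gai et~al.(2011)]{GLK}
Y.~Gai, H.~Liu, and B.~Krishnamachari.
A packet dropping mechanism for efficient operation of M/M/1 queues with selfish users. arXiv:1106.3858, 2011.

\bibitem[Gaitonde and Tardos(2023)]{GT}
J.~Gaitonde and \'E.~Tardos.
The price of anarchy of strategic queuing systems. \emph{J. ACM}, 70(3):20:1--20:63, 2023.

\bibitem[Hsu and Burke(1976)]{HB}
J.~Hsu and P.~J. Burke.
Behavior of tandem buffers with geometric input and Markovian output. \emph{IEEE Trans. Commun.}, 24(3):358--361, 1976.

\bibitem[Kelly(1991)]{Kelly}
F.~P. Kelly.
Loss networks. \emph{Ann. Appl. Probab.}, 1(3):319--378, 1991.

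\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Meir and Zhang(2003)]{MZ}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem[Palma Foster and Tardos(2026)]{PT}
C.~Palma Foster and \'E.~Tardos.
Learning in strategic queuing with geometric recharge: From bandits to systems. arXiv:2610.19179, 2026.

\bibitem[Pemantle and Rosenthal(1999)]{PR}
R.~Pemantle and J.~S. Rosenthal.
Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. \emph{Stochastic Process. Appl.}, 82(1):143--155, 1999.

\bibitem[Rezakhanlou(1991)]{Rez}
F.~Rezakhanlou.
Hydrodynamic limit for attractive particle systems on $\mathbb Z^d$. \emph{Comm. Math. Phys.}, 140(3):417--448, 1991.

\bibitem[Sentenac et~al.(2021)]{SBP}
F.~Sentenac, E.~Boursier, and V.~Perchet.
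Decentralized learning in online queuing systems. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
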